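# Optimal Dictionary Size for Online Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many columns are needed in online column subset selection, where each arriving column must be kept or discarded irrevocably. For error $1+\varepsilon$ relative to the best rank-$k$ approximation, the best previous algorithm is randomized and keeps $O(\frac k\varepsilon\ln T\ln^2\kappa)$ of $T$ columns, where $\kappa$ is a condition number of the stream. We give a deterministic algorithm that keeps $O(\frac k\varepsilon\ln\kappa)$ columns, and a matching lower bound that also covers randomized algorithms. We then settle the spectral-norm version, which is online Nyström approximation, for every decay of the eigenvalues. If the Gram matrix has eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots$, the smallest error that can be maintained with fewer than $m$ columns is, up to absolute constants, the minimum of $\lambda_1$ and the geometric mean of the numbers $\lambda_i+\frac1m\sum_{j>m}\lambda_j$, $i\le m$. Under exponential decay, an online algorithm needs asymptotically twice as many columns as an offline one.

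## 1 Introduction

Column subset selection summarizes a data matrix by a few of its own columns. It is used for feature selection and, in a kernel feature space, for choosing a Nyström dictionary. In the online version (Bhaskara et al. 2019), columns $x_1,\dots,x_T$ arrive in an arbitrary order. The algorithm must decide whether to keep $x_t$ before it sees $x_{t+1}$. Let $X_t=[x_1,\dots,x_t]$, and let $Q_t$ project onto the orthogonal complement of the columns kept so far. There are two standard goals:

$$\|Q_tX_t\|_2^2\le\theta\qquad\text{or}\qquad \|Q_tX_t\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_t, \tag{1}$$

where $\mathrm{OPT}_t$ is the squared Frobenius error of the best rank-$k$ approximation of $X_t$.

Offline, the second goal takes $\Theta(k/\varepsilon)$ columns (Deshpande and Vempala 2006; Guruswami and Sinop 2012). Online, Bhaskara et al. (2019) used $O(\frac{k}{\varepsilon^2}\ln T\ln^2\kappa)$ columns, and Braverman et al. (2020) reduced this to $O(\frac k\varepsilon\ln T\ln^2\kappa)$. The first goal can be reached by online leverage score or barrier sampling (Calandriello, Lazaric, and Valko 2017; Cohen, Musco, and Pachocki 2020).

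These results leave two gaps. (i) We know of no lower bound that matches them. (ii) All of the algorithms are randomized. The classical deterministic rule is the approximate linear dependence (ALD) test (Engel, Mannor, and Meir 2004), which keeps a column when its residual exceeds a threshold. It controls each residual separately, so its spectral error can be $T$ times the threshold. This leads to the following question: *how many columns does online selection really need, and is randomness necessary to reach that number?*

We answer the question for both goals in (1), with an algorithm called SALD (shifted ALD). For relative error, the answer is $\Theta(\frac k\varepsilon\ln\kappa)$, with or without randomness. For spectral error, we characterize the optimal trade-off for every spectrum. Table 1 shows two cases.

| Algorithm | Deterministic | $\lambda_i=Rr^i$ | $\lambda_i=Ri^{-p}$, $p>1$ |
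|---|---|---|---|
| ALD, threshold $\theta/T$ | yes | $2\Lambda+O(\ln T)$ | $O((RT/\theta)^{1/p})$ |
| KORS | no | $O(\Lambda\ln^2T)$ | $O((R/\theta)^{1/p}\ln^2T)$ |
| Online barrier sampling | no | $O(\Lambda^2)$ | $O((R/\theta)^{1/p})$ |
| **SALD-D** | yes | $(2+o(1))\Lambda$ | $O((R/\theta)^{1/p})$ |
| **SALD-R** | no | $2\Lambda+O(1)$ | $O((R/\theta)^{1/p})$ |
| **Lower bound** | either | $2\Lambda-O(1)$ | $\Omega((R/\theta)^{1/p})$ |

*Table 1: Number of columns for spectral error at most $\theta$ at every round. Here $\Lambda=\ln(R/\theta)/\ln(1/r)$, and constants may depend on $r$ or $p$.*

Our starting point is the analysis of the ALD test by Li and Liao (2023), developed for online classification with the hinge loss. They write each residual as a ratio of determinants, telescope the ratios along the stream, and compare the result with the spectrum by interlacing. The argument needs no assumption on the order of the data, but its determinant involves only the kept columns. We use a determinant that also records the discarded columns. Its pivots still telescope, and their signs certify the spectral error of the whole stream.

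## 2 Related Work

Li and Liao (2023) showed that the ALD test with threshold $\alpha$ keeps $2\ln(R/\alpha)/\ln(1/r)+O(1)$ columns under exponential decay and $O((R/\alpha)^{1/p})$ under polynomial decay. We obtain the same sizes when $\alpha$ bounds the spectral norm of the entire residual Gram matrix, and we show that they are optimal. Geometric means of approximation errors also appear in the analysis of greedy reduced bases (DeVore, Petrova, and Wojtaszczyk 2013).

KORS (Calandriello, Lazaric, and Valko 2017) reaches spectral error $\theta$ with $O(d_{\rm eff}(\theta)\ln^2T)$ columns, where $d_{\rm eff}(\theta)=\sum_i\lambda_i/(\lambda_i+\theta)$; see also Jézéquel, Gaillard, and Rudi (2019). Cohen, Musco, and Pachocki (2020) gave a randomized online version of the barrier method of Batson, Spielman, and Srivastava (2012). Its expected size is controlled by the sum of the online ridge leverage scores, which is $O(\sum_i\ln(1+\lambda_i/\theta))$. We borrow both the barrier and these scores. Their algorithm solves the more demanding problem of weighted spectral approximation.

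When the Gram matrix $K$ satisfies $K\prec\theta I$, our randomized rule is the known sequential sampler for a determinantal point process with marginal kernel $K/\theta$ (Poulson 2020; Launay, Galerne, and Desolneux 2020). Column selection is nontrivial only outside that regime, where the process does not exist. Bounding the probability of a selection by a principal minor is familiar from adaptive sampling (Deshpande and Vempala 2006). Randomly pivoted Cholesky, recently analyzed by Epperly (2026), is an offline method of this kind.

Online PCA (Boutsidis et al. 2015; Karnin and Liberty 2015) is a different problem, since its directions need not be columns of the data.

## 3 Problem Setting

Let $x_t\in\mathbb R^d$, $A_t=X_tX_t^\top$ and $K=X_T^\top X_T$. Let $S_t\subseteq[t]$ index the columns kept in the first $t$ rounds. We call $S=S_T$ the *dictionary*. Define

$$C_t=Q_tA_tQ_t,\qquad \mathrm{err}_t=\|C_t\|_2=\|Q_tX_t\|_2^2,$$

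with $Q_0=I$ and $C_0=0$. Thus $\mathrm{err}_t$ is the spectral error of the Nyström approximation of $X_t^\top X_t$ built on $S_t$.

We write $K_S$ for the principal submatrix on $S$, and $\lambda_i(M)$ for the $i$-th largest eigenvalue of $M$. Then $\mathrm{OPT}_t=\sum_{i>k}\lambda_i(A_t)$. Let $E_m(M)$ be the sum of the $m\times m$ principal minors of $M$. Since $\det(I+cM)=\sum_jc^jE_j(M)$, every $M\succeq0$ and $c>0$ satisfy

$$E_m(M)\le c^{-m}\det(I+cM). \tag{2}$$

The algorithm uses thresholds $0<\theta_1\le\dots\le\theta_T$, where $\theta_t$ is a function of $x_1,\dots,x_t$. We denote by $\tilde K$ the Gram matrix of the vectors $x_t/\sqrt{\theta_t}$. Probability bounds refer to a stream fixed in advance. All other upper bounds also hold when the stream adapts to the algorithm.

## 4 Algorithm

SALD consists of a score and a rule that acts on it. We give a randomized rule and a deterministic rule.

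### 4.1 The Shifted Score

Let $r_t=Q_{t-1}x_t$. The ALD test uses $\alpha_t=\|r_t\|^2$. We use

$$p_t=r_t^\top(\theta_tI-C_{t-1})^{-1}r_t. \tag{3}$$

If $C_{t-1}=0$, then $p_t=\alpha_t/\theta_t$. The score grows when $r_t$ points in a direction along which discarded residuals have accumulated. Call a run *admissible* if it keeps $x_t$ only when $p_t>0$ and discards $x_t$ only when $p_t<1$. Lemma 1 shows that (3) is well defined in every admissible run.

### 4.2 SALD-R

The randomized rule keeps $x_t$ with probability $\min\{1,p_t\}$. Its runs are admissible.

### 4.3 SALD-D

The deterministic rule has parameters $\gamma\in(0,1]$ and $\eta>1/\gamma$. Let

$$z_t=\sqrt{\eta/\theta_t}\;x_t,\qquad V_t=I+\sum_{s\le t}z_sz_s^\top,\qquad \ell_t=z_t^\top V_t^{-1}z_t. \tag{4}$$

The rule keeps $x_t$ if and only if $p_t>\gamma\ell_t$. Since $0\le\ell_t<1$, its runs are admissible.

> **Algorithm 1: SALD**
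>
> Start with $S_0=\emptyset$. For $t=1,\dots,T$:
> 1. Receive $x_t$, set $\theta_t$, and compute $p_t$ by (3).
> 2. SALD-R: keep $x_t$ with probability $\min\{1,p_t\}$. SALD-D: keep $x_t$ if and only if $p_t>\gamma\ell_t$.
> 3. Update $S_t$, $Q_t$ and $C_t$.

Both versions use $O(d^2)$ memory and $O(d^3)$ time per round. For a constant threshold, the time is $O(d^2)$; see Appendix D.

## 5 Main Results

We first bound the size of the dictionary. We then derive the optimal spectral and relative error bounds.

### 5.1 The Size of the Dictionary

**Theorem 1.** *Both versions of SALD satisfy $\mathrm{err}_t<\theta_t$ at every round of every run. For SALD-R and every integer $m\ge1$,*

$$\Pr[\,|S|\ge m\,]\le E_m(\tilde K).$$

*For SALD-D,*

$$|S|\le\frac{(1+\gamma)\ln\det(I+\eta\tilde K)}{\ln(\gamma\eta)}.$$

The error guarantee of SALD-R holds with certainty, and only the size is random. By (2), with probability at least $1-\delta$ the size is at most $\ln\det(I+\mathrm e\tilde K)+\ln\frac1\delta$. The bound through $E_m$ is stronger than this, and we need the extra strength when the eigenvalues decay quickly.

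**Proof.** Both size bounds follow from one telescoping inequality.

**Lemma 1.** *In an admissible run, $C_n\prec\theta_nI$ for every $n\ge1$, the kept columns are linearly independent, and*

$$\prod_{t\in S_n}p_t\prod_{t\in[n]\setminus S_n}(1-p_t)\le\det\tilde K_{S_n}. \tag{5}$$

*Proof of Lemma 1.* Let $Z_t=\det(I-C_t/\theta_t)$ and $Z_0=1$. Consider round $t$, and put $M=I-C_{t-1}/\theta_t$. By induction, and because the thresholds do not decrease, $M\succ0$ and $\det M\ge Z_{t-1}$.

- **Case 1: $x_t$ is discarded.** Then $I-C_t/\theta_t=M-r_tr_t^\top/\theta_t$. Since $r_t^\top M^{-1}r_t/\theta_t=p_t<1$, this matrix is positive definite, and
$$Z_t=(1-p_t)\det M.$$

- **Case 2: $x_t$ is kept.** Then $p_t>0$, so $r_t\ne0$. Let $u=r_t/\|r_t\|$. We have $Q_t=(I-uu^\top)Q_{t-1}$ and $Q_tx_t=0$, so $C_t=(I-uu^\top)C_{t-1}(I-uu^\top)$. Hence $I-C_t/\theta_t$ is block diagonal. It equals $1$ on $u$, and it equals the compression of $M$ on $u^\perp$. It is therefore positive definite, and Cramer's rule gives
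$$Z_t=(u^\top M^{-1}u)\det M=\frac{\theta_tp_t}{\alpha_t}\det M.$$

Multiplying over the rounds yields

$$1\ge Z_n\ge\prod_{t\in S_n}\frac{\theta_tp_t}{\alpha_t}\prod_{t\in[n]\setminus S_n}(1-p_t).$$

The numbers $\alpha_t$, $t\in S_n$, are the squared Gram–Schmidt lengths of the kept columns. Thus $\prod_{t\in S_n}\alpha_t/\theta_t=\det\tilde K_{S_n}$, which proves (5). ∎

*SALD-R.* Fix a set $J$ of $m$ indices with largest element $n$. The event that the first $m$ kept indices are $J$ determines all decisions up to round $n$. If its probability is positive, that probability equals

$$\prod_{t\in J}\min\{1,p_t\}\prod_{t\in[n]\setminus J}(1-p_t),$$

which is at most $\det\tilde K_J$ by (5). Summing over $J$ gives the claim.

*SALD-D.* Let $D=\det V_T=\det(I+\eta\tilde K)$. Since $1-\ell_t=\det V_{t-1}/\det V_t$, we have $\prod_{t\le T}(1-\ell_t)=1/D$. At a discarded round, $1-p_t\ge1-\gamma\ell_t\ge(1-\ell_t)^\gamma$. Therefore

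$$\prod_{t\notin S}(1-p_t)\ge D^{-\gamma}. \tag{6}$$

Assume $S\neq\emptyset$, since otherwise there is nothing to prove. Let $Y$ have columns $z_t$, $t\in S$, and let the columns of $U$ be an orthonormal basis of its range. From $V_t\preceq V_T$ and Hadamard's inequality,

$$\prod_{t\in S}\ell_t\ge\prod_{t\in S}z_t^\top V_T^{-1}z_t\ge\det(Y^\top V_T^{-1}Y)=\det(Y^\top Y)\det(U^\top V_T^{-1}U).$$

By interlacing, the last determinant is at least the product of the $|S|$ smallest eigenvalues of $V_T^{-1}$. All eigenvalues of $V_T^{-1}$ are at most one, so this product is at least $1/D$. Also $\det(Y^\top Y)=\eta^{|S|}\det\tilde K_S$. Since $p_t>\gamma\ell_t$ on $S$,

$$\prod_{t\in S}p_t\ge(\gamma\eta)^{|S|}\,\frac{\det\tilde K_S}{D}. \tag{7}$$

Substitute (6) and (7) into (5), and cancel $\det\tilde K_S>0$. This gives $(\gamma\eta)^{|S|}\le D^{1+\gamma}$. ∎

### 5.2 Spectral Error

Fix $\lambda_1\ge\dots\ge\lambda_T>0$ and $1\le m<T$. A stream is *$\lambda$-bounded* if $\lambda_i(K)\le\lambda_i$ for all $i$. Define

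$$\nu=\frac1m\sum_{i>m}\lambda_i,\qquad G_m=\Big(\prod_{i=1}^m(\lambda_i+\nu)\Big)^{1/m}.$$

**Theorem 2 (Optimal spectral error).**

1. *On every $\lambda$-bounded stream, SALD-R with $\theta_t=\mathrm e^2G_m$ has $\mathrm{err}_t<\mathrm e^2G_m$ for all $t$. It keeps fewer than $m$ columns with probability at least $1-\mathrm e^{-m}$.*
2. *On every $\lambda$-bounded stream, SALD-D with $\theta_t=\mathrm eG_m/\gamma$ and $\eta=\theta_t/\nu$ has $\mathrm{err}_t<\mathrm eG_m/\gamma$ for all $t$. It keeps at most $(1+\gamma)m$ columns.*
3. *There are a $\lambda$-bounded stream in $\mathbb R^T$ and times $t_1\le\dots\le t_m$ with the following property. For every $S$ with $|S|<m$, and with $S_t=S\cap[t]$, at least $m-|S|$ indices $s\in[m]$ satisfy*
$$\mathrm{err}_{t_s}\ge\tfrac1{16}\min\{\lambda_1,G_m\}.$$

The proof is in Appendix B. The empty dictionary has error at most $\lambda_1$. So the best error that can be maintained at all rounds with fewer than $m$ columns is $\Theta(\min\{\lambda_1,G_m\})$. The constants are absolute, and the upper and lower bounds use the same $m$.

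Asking for accuracy only at the last round saves at most a factor of two in $m$. To see this, choose $s$ uniformly and replace the columns after $t_s$ by zeros. The stream remains $\lambda$-bounded. By part 3, any algorithm that keeps at most $m/2$ columns ends with error at least $\min\{\lambda_1,G_m\}/16$ with probability at least $1/2$.

**Corollary 1.** *Let $\theta\le R$ and let $T$ be sufficiently large. Consider the least number of columns with which an online algorithm maintains $\mathrm{err}_t\le\theta$ at all rounds, with probability at least $1/2$, on every $\lambda$-bounded stream.*

- *If $\lambda_i=Rr^i$ with $0<r<1$, this number is $2\ln(R/\theta)/\ln(1/r)\pm O_r(1)$.*
- *If $\lambda_i=Ri^{-p}$ with $p>1$, it is $\Theta_p((R/\theta)^{1/p})$ as $R/\theta\to\infty$.*

**Proof.** Let $g=(\lambda_1\cdots\lambda_m)^{1/m}$, so that $g\le\min\{\lambda_1,G_m\}$. In the first case, $g=Rr^{(m+1)/2}$ and $\nu\le\lambda_mr/(1-r)$, so $G_m\le g/(1-r)$. In the second case, $Rm^{-p}\le g\le R(\mathrm e/m)^p$ and $\nu\le\lambda_m/(p-1)$, so $G_m\le gp/(p-1)$. Apply parts 1 and 3 of Theorem 2. ∎

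We compare these sizes with earlier results.

- **Case 1: exponential decay.** Offline, some $m$ columns have error at most $(m+1)\sum_{i>m}\lambda_i$ (Deshpande et al. 2006), and no $m$ columns have error below $\lambda_{m+1}(K)$. The offline size is therefore $(1+o(1))\Lambda$, half of the online size. The factor 2 in the bound of Li and Liao is thus inherent in online selection. SALD-D with $\gamma=1/m$ attains it up to lower-order terms.
- **Case 2: polynomial decay.** SALD-D improves the size bound of the deterministic ALD test by a factor of $T^{1/p}$.

### 5.3 Relative Error

Write $F=\|X_T\|_F^2$ and $\ln_+u=\max\{0,\ln u\}$.

**Theorem 3 (Optimal relative error).** *Let $k\ge1$, $\varepsilon\in(0,1]$ and $\xi>0$.*

1. *Run SALD-D with $\gamma=1$, $\eta=\mathrm e$ and $\theta_t=\frac\varepsilon k\max\{\mathrm{OPT}_t,\xi\}$. At every round there is a projector $\Pi_t$ of rank at most $k$, with range in the span of the kept columns, such that*
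$$\|Q_tX_t\|_F^2\le\|X_t-\Pi_tX_t\|_F^2\le\mathrm{OPT}_t+\varepsilon\max\{\mathrm{OPT}_t,\xi\}.$$
*Moreover,*
$$|S|\le\frac{2\mathrm ek}{\varepsilon}\Big(1+\ln_+\frac{\mathrm{OPT}_T}{\xi}\Big)+2k\ln\Big(1+\frac{\mathrm eF}{\varepsilon\xi}\Big).$$
2. *Let $\kappa\ge33$, and let $d$ and $T$ be sufficiently large. Suppose that a randomized online algorithm keeps at most $\frac{k}{16\varepsilon}\lfloor\log_{33}\kappa\rfloor$ columns. Then on some stream with $\mathrm{OPT}_T\ge\xi$ and $F\le\kappa\xi$, it has $\|Q_TX_T\|_F^2>(1+\varepsilon)\mathrm{OPT}_T$ with probability at least $1/2$.*

The proof is in Appendix C. On streams with $\mathrm{OPT}_T\ge\xi$ and $F\le\kappa\xi$, the optimal size is therefore $\Theta(\frac k\varepsilon\ln\kappa)$. The upper bound is deterministic, holds at all rounds, and provides a rank-$k$ approximation. The lower bound allows randomness, tests only the last round, and permits the full span of the dictionary.

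The papers cited above define the condition number in slightly different ways. When these quantities are polynomial in $T$, Theorem 3 improves the bound of Braverman et al. (2020) from $O(\frac k\varepsilon\ln^3T)$ to $O(\frac k\varepsilon\ln T)$. If $\mathrm{OPT}_T$ is known within a constant factor, the two terms separate and the size is $O(\frac k\varepsilon+k\ln\kappa)$.

**Remark 1.** The parameter $\xi$ need not be given. Keep every linearly independent column until the first round $t_0$ at which the rank is $k+1$, and set $\xi=\mathrm{OPT}_{t_0}$. Then run SALD-D on the vectors $Q_{t_0}x_t$, $t>t_0$, with thresholds computed from the original stream. Projecting or removing columns cannot increase $\det(I+\mathrm e\tilde K)$. The size bound therefore grows by at most $k+1$, and the error is at most $(1+\varepsilon)\mathrm{OPT}_t$ at every round.

## 6 Extension: Small Memory and Kernels

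**Small memory.** The $d\times d$ matrices in SALD-R can be replaced by a sketch. Frequent Directions (Ghashami et al. 2016) with $q=k+\lceil k/\varepsilon\rceil$ vectors deterministically maintains $B_t\succeq0$ of rank at most $q$ such that

$$B_t\preceq B_{t-1}+x_tx_t^\top,\qquad 0\preceq A_t-B_t\preceq\tfrac\varepsilon k\mathrm{OPT}_t\,I.$$

Run SALD-R with $Q_tB_tQ_t$ in place of $C_t$. In the thresholds of Theorem 3, replace $\mathrm{OPT}_t$ by

$$\max_{s\le t}\Big(\|X_s\|_F^2-\sum_{i\le k}\lambda_i(B_s)\Big)\in[\mathrm{OPT}_t,(1+\varepsilon)\mathrm{OPT}_t].$$

Each round now performs the update in Lemma 1 and then decreases $C_t$ in the semidefinite order. This can only increase $Z_t$, so the lemma remains valid. The true spectral error is at most $\theta_t+\frac\varepsilon k\mathrm{OPT}_t$. The error bound of Theorem 3 thus holds with $3\varepsilon$ in place of $\varepsilon$.

Larger thresholds only decrease $\det(I+\mathrm e\tilde K)$. Hence the size bound of Theorem 3 holds with probability $1-\delta$ after adding $\ln\frac1\delta$. The memory is $O(d(q+|S|))$.

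**Kernels.** The score depends only on inner products, so Theorem 1 applies in any reproducing kernel Hilbert space. Take a constant threshold $\theta$. Let $K_{t-1}=X_{t-1}^\top X_{t-1}$ and $k_t=X_{t-1}^\top x_t$, and let $J_{t-1}$ be the diagonal indicator matrix of the discarded indices. Then

$$\theta p_t=\|x_t\|^2-k_t^\top(K_{t-1}-\theta J_{t-1})^{-1}k_t. \tag{8}$$

Indeed, taking the Schur complement of the kept block gives $\det(K_t-\theta J_t)=(-\theta)^{t-|S_t|}\det(K_{S_t})\,Z_t$. The right side of (8) is the factor by which this determinant changes if $x_t$ is kept. By Case 2 of Lemma 1, that factor is $\theta p_t$. If $r_t=0$, both sides of (8) vanish.

Formula (8) is the ALD residual in which discarded points remain present with noise variance $-\theta$. Evaluating it requires the discarded points, which KORS does not need.

## 7 Conclusion

Extending the determinant analysis of the ALD test to the discarded columns gives optimal algorithms for online column subset selection. Relative error $1+\varepsilon$ takes $\Theta(\frac k\varepsilon\ln\kappa)$ columns, and randomness does not change this order. The optimal spectral error is $\Theta(\min\{\lambda_1,G_m\})$ for every spectrum.

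Two refinements remain open. One is whether a deterministic rule can avoid the trade-off in $\gamma$ in Theorem 2. The other is whether the same sizes are attainable with a black-box kernel when only the dictionary may be stored.

## References

- Batson, J.; Spielman, D.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Bhaskara, A.; Lattanzi, S.; Vassilvitskii, S.; and Zadimoghaddam, M. 2019. Residual based sampling for online low rank approximation. *FOCS*.
- Boutsidis, C.; Garber, D.; Karnin, Z.; and Liberty, E. 2015. Online principal components analysis. *SODA*.
- Braverman, V.; Drineas, P.; Musco, C.; Musco, C.; Upadhyay, J.; Woodruff, D.; and Zhou, S. 2020. Near optimal linear algebra in the online and sliding window models. *FOCS*. arXiv:1805.03765.
- Calandriello, D.; Lazaric, A.; and Valko, M. 2017. Second-order kernel online convex optimization with adaptive sketching. *ICML*.
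- Cohen, M.; Musco, C.; and Pachocki, J. 2020. Online row sampling. *Theory of Computing* 16(15).
- Deshpande, A.; Rademacher, L.; Vempala, S.; and Wang, G. 2006. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*.
- Deshpande, A.; and Vempala, S. 2006. Adaptive sampling and fast low-rank matrix approximation. *RANDOM*.
- DeVore, R.; Petrova, G.; and Wojtaszczyk, P. 2013. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*
- Engel, Y.; Mannor, S.; and Meir, R. 2004. The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.*
- Epperly, E. 2026. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.
- Ghashami, M.; Liberty, E.; Phillips, J.; and Woodruff, D. 2016. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*
- Guruswami, V.; and Sinop, A. 2012. Optimal column-based low-rank matrix reconstruction. *SODA*.
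- Horn, A. 1954. On the eigenvalues of a matrix with prescribed singular values. *Proc. AMS*.
- Jézéquel, R.; Gaillard, P.; and Rudi, A. 2019. Efficient online learning with kernels for adversarial large scale problems. *NeurIPS*.
- Jiang, Y.; Hager, W.; and Li, J. 2005. The geometric mean decomposition. *Linear Algebra Appl.*
- Karnin, Z.; and Liberty, E. 2015. Online PCA with spectral bounds. *COLT*.
- Launay, C.; Galerne, B.; and Desolneux, A. 2020. Exact sampling of determinantal point processes without eigendecomposition. *J. Appl. Probab.*
- Li, J.; and Liao, S. 2023. Improved kernel alignment regret bound for online kernel learning. *AAAI*. arXiv:2212.12989.
- Poulson, J. 2020. High-performance sampling of generic determinantal point processes. *Phil. Trans. R. Soc. A*.

## Appendix A: Basic Lemmas

**Lemma 2** (Horn 1954; Jiang, Hager, and Li 2005). *For any $a_1,\dots,a_m>0$, there is a real upper triangular $m\times m$ matrix $R$ such that $R^\top R$ has eigenvalues $a_1,\dots,a_m$ and $R_{ss}^2=(a_1\cdots a_m)^{1/m}$ for every $s$.*

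Below, the vectors $b_i$ are orthonormal, and $(h,v)$ denotes an element of an orthogonal direct sum.

**Lemma 3.** *Let $\mu>0$, and let $v$ be orthogonal to $b_1,\dots,b_n$. The squared distance from $(h,v)$ to the span of the vectors $(h_i,\sqrt\mu\,b_i)$, $i\le n$, is*

$$\|v\|^2+\mu\,h^\top\Big(\mu I+\sum_{i\le n}h_ih_i^\top\Big)^{-1}h.$$

**Proof.** Let $H=[h_1,\dots,h_n]$. The squared distance is $\|v\|^2+\min_c\{\|h-Hc\|^2+\mu\|c\|^2\}$. The minimizer is $c=H^\top(\mu I+HH^\top)^{-1}h$, and substituting it gives the formula. ∎

## Appendix B: Proof of Theorem 2

Write $G=G_m$.

**Upper bounds.** For a $\lambda$-bounded stream,

$$\det(I+K/\nu)\le\prod_{i\le m}\Big(1+\frac{\lambda_i}\nu\Big)\exp\Big(\sum_{i>m}\frac{\lambda_i}\nu\Big)=\Big(\frac{\mathrm eG}\nu\Big)^m. \tag{9}$$

By (2), $E_m(K)\le(\mathrm eG)^m$. In part 1 we have $\tilde K=K/(\mathrm e^2G)$, so $E_m(\tilde K)\le\mathrm e^{-m}$. In part 2 we have $\eta\tilde K=K/\nu$ and $\gamma\eta=\mathrm eG/\nu>1$. Both parts now follow from Theorem 1 and (9).

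**Lower bound.** We consider three cases. Each stream below has at most $T$ columns and dimension at most $T$, and we pad it with zeros.

**Case 1: $\lambda_m\ge\nu/2$.** Let $g=(\lambda_1\cdots\lambda_m)^{1/m}$, so that $G\le3g$. Apply Lemma 2 to $\lambda_1,\dots,\lambda_m$, and present the columns of $R$ in order. This stream is $\lambda$-bounded. Column $s$ has squared distance $g$ from the span of all earlier columns. With $t_s=s$, every $s\notin S$ therefore has $\mathrm{err}_{t_s}\ge g\ge G/3$.

**Case 2: $\lambda_m<\nu/2$ and $G\ge2\nu$.**

*The stream.* Put $\mu=\nu/2$. Form disjoint groups $I_1,\dots,I_m\subseteq\{m+1,\dots,T\}$, adding indices to each group until its eigenvalues sum to at least $\mu$. Each group has sum less than $\nu$, and the total available is $m\nu$, so this is possible. Choose $0<d_i\le\lambda_i$ with $\sum_{i\in I_s}d_i=\mu$ for every $s$.

Let $g=\big(\prod_{i\le m}(\lambda_i+\mu)\big)^{1/m}\ge G/2$. Apply Lemma 2 to the numbers $\lambda_i+\mu$. Let $h_1,\dots,h_m$ be the columns of $H=(R^\top R-\mu I)^{1/2}$, and put

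$$M_s=\mu I+\sum_{j\le s}h_jh_j^\top.$$

The leading $s\times s$ minor of $R^\top R=\mu I+H^\top H$ equals both $g^s$ and $\mu^{s-m}\det M_s$. Taking ratios gives

$$h_s^\top M_{s-1}^{-1}h_s=\beta:=g/\mu-1>0\qquad\text{for every }s. \tag{10}$$

Stage $s$ presents the columns $\sqrt{d_i/\mu}\,(h_s,\sqrt\mu\,b_i)$, $i\in I_s$. Let $t_s$ be its last round.

Let $J$ have entries $J_{si}=\sqrt{d_i/\mu}\,\mathbf 1\{i\in I_s\}$. Its rows are orthonormal, and the Gram matrix of the stream is $J^\top H^\top HJ+\mathrm{diag}(d_i)$. The first summand has nonzero eigenvalues $\lambda_1,\dots,\lambda_m$. By Weyl's inequalities, the $j$-th eigenvalue of the sum is at most $\lambda_j+\lambda_{m+1}\le2\lambda_j$ for $j\le m$. For $j>m$, it is at most the $(j-m)$-th largest $d_i$, which is at most $\lambda_j$. Dividing all columns by $\sqrt2$ therefore makes the stream $\lambda$-bounded. We analyze the unscaled stream and halve the errors at the end.

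*The error after an empty stage.* Let $n_s$ be the number of columns kept in stage $s$, and call the stage *empty* if $n_s=0$. Define

$$N_s=\sum_{j\le s}(n_j-1)_+h_jh_j^\top,\qquad w_s=M_{s-1}^{-1}h_s,\qquad\zeta_s=\frac{w_s^\top N_{s-1}w_s}{\beta}.$$

Suppose that stage $s$ is empty. Combining its columns with the unit vector given by row $s$ of $J$ produces $(h_s,v)$, where $v$ is orthogonal to the $b_i$ of all kept columns. By Lemma 3,

$$\mathrm{err}_{t_s}\ge\mu\,h_s^\top B^{-1}h_s,\qquad B=\mu I+\sum_{j<s}n_jh_jh_j^\top\preceq M_{s-1}+N_{s-1}.$$

The Cauchy–Schwarz inequality and (10) give

$$\beta^2=(w_s^\top h_s)^2\le(h_s^\top B^{-1}h_s)(w_s^\top Bw_s)\le(h_s^\top B^{-1}h_s)\,\beta(1+\zeta_s).$$

Hence

$$\mathrm{err}_{t_s}\ge\frac{g-\mu}{1+\zeta_s}. \tag{11}$$

*Counting the stages.* By the Sherman–Morrison formula, $M_s^{-1}=M_{s-1}^{-1}-w_sw_s^\top/(1+\beta)$. Thus, for every $s$,

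$$\mathrm{tr}(M_s^{-1}N_s)-\mathrm{tr}(M_{s-1}^{-1}N_{s-1})=\frac\beta{1+\beta}\big((n_s-1)_+-\zeta_s\big).$$

The trace starts at zero and stays nonnegative. If there are $z$ empty stages, then

$$\sum_s\zeta_s\le\sum_s(n_s-1)_+\le|S|-m+z.$$

So at most $|S|-m+z$ stages have $\zeta_s>1$. At least $m-|S|$ stages are therefore empty and have $\zeta_s\le1$. By (11), their error is at least $(g-\mu)/2\ge(G-\nu)/4\ge G/8$. After scaling, it is at least $G/16$.

**Case 3: $\lambda_m<\nu/2$ and $G<2\nu$.** Let $\tau=m\nu$. Present the columns $\sqrt{\lambda_i/\tau}\,(\sqrt{\lambda_1},\sqrt\tau\,b_i)$ for $i>m$, and let every $t_s$ be the last round. The Gram matrix is the sum of a rank-one matrix of norm $\lambda_1$ and $\mathrm{diag}(\lambda_i)_{i>m}$. Its top eigenvalue is at most $2\lambda_1$. For $j\ge2$, its $j$-th eigenvalue is at most $\lambda_{m+j-1}\le\lambda_j$. Dividing the columns by $\sqrt2$ again makes the stream $\lambda$-bounded.

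Let $f\tau$ be the sum of $\lambda_i$ over the discarded columns. Fewer than $m$ columns are kept, each with $\lambda_i<\nu/2$, so $f\ge1/2$. Combine the discarded columns with the unit vector whose entries are $\sqrt{\lambda_i/(f\tau)}$. The result has first component $\sqrt{f\lambda_1}$. By Lemma 3, the unscaled error is at least

$$\frac{f\lambda_1\tau}{\tau+m\lambda_1}\ge\frac{\lambda_1\nu}{2(\nu+\lambda_1)}\ge\frac{\min\{\lambda_1,\nu\}}4\ge\frac{\min\{\lambda_1,G\}}8.$$

Scaling halves this value, which completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Error bound.** The sequence $\mathrm{OPT}_t$ does not decrease, so Theorem 1 applies. Let $P_t=I-Q_t$. Then

$$X_t^\top P_tX_t\succeq X_t^\top X_t-\theta_tI.$$

Let $\Pi_t$ project onto the top $k$ left singular vectors of $P_tX_t$, or onto its range if its rank is smaller than $k$. The range of $\Pi_t$ lies in that of $P_t$, which gives the first inequality of the theorem. For the second,

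$$\|X_t-\Pi_tX_t\|_F^2=\|X_t\|_F^2-\sum_{i\le k}\lambda_i(X_t^\top P_tX_t)\le\mathrm{OPT}_t+k\theta_t.$$

**Size bound.** Theorem 1 gives $|S|\le2\ln\det V_T$. Since the thresholds do not decrease, $V_{t-1}\succeq I+\mathrm eA_{t-1}/\theta_t$. Therefore

$$\frac{\det V_t}{\det V_{t-1}}=1+z_t^\top V_{t-1}^{-1}z_t\le\frac{\det(I+\mathrm eA_t/\theta_t)}{\det(I+\mathrm eA_{t-1}/\theta_t)}=\prod_i\frac{\theta_t+\mathrm e\lambda_i(A_t)}{\theta_t+\mathrm e\lambda_i(A_{t-1})}.$$

We have $\lambda_i(A_t)\ge\lambda_i(A_{t-1})$ for all $i$. For $i\le k$, replacing $\theta_t$ by $\theta_0=\varepsilon\xi/k$ can only increase the factor. These factors then telescope over $t$, and their contribution to $\ln\det V_T$ is at most

$$\sum_{i\le k}\ln\Big(1+\frac{\mathrm e\lambda_i(A_T)}{\theta_0}\Big)\le k\ln\Big(1+\frac{\mathrm eF}{\varepsilon\xi}\Big).$$

For $i>k$, the logarithm of the factor is at most $\mathrm e(\lambda_i(A_t)-\lambda_i(A_{t-1}))/\theta_t$. These factors contribute at most

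$$\frac{\mathrm ek}\varepsilon\sum_t\frac{\mathrm{OPT}_t-\mathrm{OPT}_{t-1}}{\max\{\mathrm{OPT}_t,\xi\}}\le\frac{\mathrm ek}\varepsilon\int_0^{\mathrm{OPT}_T}\frac{du}{\max\{u,\xi\}}\le\frac{\mathrm ek}\varepsilon\Big(1+\ln_+\frac{\mathrm{OPT}_T}\xi\Big).$$

Adding the two contributions proves part 1.

**Lower bound.** We repeat a version of the offline construction of Deshpande and Vempala (2006) at growing scales. The common directions are made weak, so that capturing them at one scale cannot pay for missing them at the next.

Set

$$L=\lfloor\log_{33}\kappa\rfloor,\qquad B=\frac{kL}{16\varepsilon},\qquad w_j=\frac{2\xi}k\,33^{j-1},\qquad W_j=\sum_{i\le j}w_i.$$

Then $W_{j-1}\le w_j/32$ and $W_j\le33w_j/32$. Fix an integer $N\ge\max\{2,6B/\varepsilon\}$.

The stream has $L$ stages. Stage $j$ consists of $k$ groups, and all groups of all stages lie in mutually orthogonal subspaces. Within its own subspace, a group of stage $j$ has the $N$ columns

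$$\sqrt{w_j/N}\,\big(\sqrt{8\varepsilon},\,b_i\big),\qquad i\in[N].$$

Let $X^{(j)}$ be the stream in which all columns after stage $j$ are replaced by zeros.

Every $X^{(j)}$ belongs to the stated class. Its first stage alone has rank-$k$ error $kw_1(1-1/N)\ge\xi$. Its squared Frobenius norm is at most $9kW_L\le33^L\xi\le\kappa\xi$.

Let $\mathrm{OPT}^{(j)}$ be the rank-$k$ error of $X^{(j)}$. Projecting onto the first coordinates of the $k$ groups of stage $j$ gives $\mathrm{OPT}^{(j)}\le k(W_j+8\varepsilon W_{j-1})$. Hence

$$(1+\varepsilon)\mathrm{OPT}^{(j)}\le k\big(W_j+\varepsilon W_j+16\varepsilon W_{j-1}\big)<k(W_j+2\varepsilon w_j). \tag{12}$$

Fix the random bits of the algorithm and run it on $X^{(L)}$. It keeps at most $B$ columns, so in at least half of the stages it keeps at most $k/(8\varepsilon)$. Let $j$ be such a stage. The run on $X^{(j)}$ makes the same decisions through stage $j$, and keeping zero columns afterwards has no effect.

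If $n$ columns of a group of stage $j'$ are kept, Lemma 3 shows that each remaining column of that group has squared residual

$$\frac{w_{j'}}N\Big(1+\frac{8\varepsilon}{1+8\varepsilon n}\Big).$$

Every group has at least $N-B$ remaining columns. By convexity, the average of $8\varepsilon/(1+8\varepsilon n)$ over the groups of stage $j$ is at least $4\varepsilon$. The final error on $X^{(j)}$ is thus at least

$$\Big(1-\frac BN\Big)k(W_j+4\varepsilon w_j)\ge k(W_j+3\varepsilon w_j),$$

where we used $B/N\le\varepsilon/6$ and $W_j+4\varepsilon w_j\le6w_j$. By (12), the algorithm fails on $X^{(j)}$.

For every choice of random bits, it therefore fails on at least half of the $L$ streams. By averaging, there is one stream on which it fails with probability at least $1/2$. ∎

## Appendix D: Computing the Score

For a constant threshold $\theta$, maintain $\Omega_t=Q_t(\theta I-C_t)^{-1}Q_t$, starting from $\Omega_0=I/\theta$. With $v=\Omega_{t-1}x_t$, we have $p_t=x_t^\top v$ and

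$$\Omega_t=\begin{cases}\Omega_{t-1}+vv^\top/(1-p_t),&x_t\text{ discarded},\\[2pt] \Omega_{t-1}-vv^\top/p_t,&x_t\text{ kept}.\end{cases}$$

The first line is the Sherman–Morrison formula. The second follows because the compression of $M\succ0$ to $u^\perp$ has inverse $M^{-1}-M^{-1}uu^\top M^{-1}/(u^\top M^{-1}u)$ on $u^\perp$. The matrix $V_t^{-1}$ in (4) also has a rank-one update, so each round takes $O(d^2)$ operations.
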